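# An Iterated Logarithm Threshold for Learning by Composite Proximal Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the composite model of Combettes, Salzo, and Villa, least squares over an infinite dictionary is regularized by hard constraints, thresholds, and a stabilizing term. We ask whether constraints and thresholds that describe the target correctly can destroy the consistency that a quadratic stabilizer would provide alone. We show that they can, and we determine how much regularization prevents it. Every strongly convex regularizer gives almost sure consistency once the regularization parameter $\lambda_n$ is at least a positive multiple of $\sqrt{\log\log n}/n$. When $n\lambda_n$ is nondecreasing this condition is necessary, even for one fixed nonnegative elastic net and a zero target that ridge regression learns. We also find the exact accuracy to which the estimators must be computed.

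## 1 Introduction

Prior knowledge enters many learning methods through a regularizer, and correct knowledge is expected to help. We examine this expectation in the model of Combettes, Salzo, and Villa [3]. Given independent observations $Z_i=(X_i,Y_i)$ with common law $P$ and a dictionary $(\phi_k)_{k\in\mathbb K}$, one predicts with $f_u=\sum_k\mu_k\phi_k$, where $u=(\mu_k)_{k\in\mathbb K}\in\ell^2(\mathbb K)$. The estimator is $\widehat f_n=f_{\widehat u_n}$, with

$$\widehat u_n\in\operatorname{Argmin}^{\varepsilon_n}_{u\in\ell^2(\mathbb K)}\Big(\frac1n\sum_{i=1}^n|f_u(X_i)-Y_i|^2+\lambda_nG(u)\Big).\tag{1.1}$$

We consider the exponent $r=2$ of [3], which covers ridge regression and the elastic net [5]:

$$G(u)=\sum_{k\in\mathbb K}(\iota_{C_k}+\sigma_{D_k}+h_k)(\mu_k),\qquad h_k-\eta|\cdot|^2\ \text{convex},\quad\eta>0.\tag{1.2}$$

The intervals $C_k$ impose constraints, the intervals $D_k$ set thresholds, and the functions $h_k$ stabilize the problem. By [3, Theorem 2.4], the estimator is strongly consistent if $\lambda_n\sqrt n/\log n\to+\infty$ and $\varepsilon_n=O(1/n)$.

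These conditions do not involve $C_k$ or $D_k$, which raises two questions. Can correct constraints and thresholds turn a consistent estimator into an inconsistent one? If so, what is the least regularization that is safe for all of them? We answer both.

- Strong consistency holds for every strongly convex $G$, separable or not, if $\liminf n\lambda_n/\sqrt{\log\log n}>0$ and the vanishing tolerances satisfy $\varepsilon_n=o(n\lambda_n/\log n)$. No assumption is made on the target or on the spectrum of the dictionary.
- Both conditions are necessary when $n\lambda_n$ is nondecreasing. If the first fails, adding correct sign constraints and thresholds to a strongly consistent ridge estimator can make its risk almost surely unbounded.

Section 2 states the results and relates them to earlier work. Sufficiency is proved in Section 3 and necessity in Section 4. Appendix A contains three probabilistic lemmas.

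**Notation.** The set $\mathbb K$ is at most countable. The space $\mathcal H=\ell^2(\mathbb K)$ has scalar product $\langle\cdot\mid\cdot\rangle$, norm $\|\cdot\|$, and canonical basis $(e_k)$. We write $\Gamma_0(\mathcal H)$ for the proper lower semicontinuous convex functions, $\iota$ and $\sigma$ for indicator and support functions, and $\operatorname{Argmin}^\varepsilon$ for the set of $\varepsilon$-minimizers. For a measure $Q$, $Q\psi=\int\psi\,dQ$. The empirical measure of $Z_1,\dots,Z_n$ is $P_n$, and $L^2=L^2(P)$. Probability and expectation over the sample are $\mathsf P$ and $\mathsf E$.

## 2 Problem setting and main results

**Assumption 2.1.** $\mathcal X$ is a measurable space, $\mathcal Y$ is a bounded interval, and $P$ is a probability measure on $\mathcal X\times\mathcal Y$. In addition:

(a) The feature map $\Phi\colon\mathcal X\to\mathcal H\colon x\mapsto(\phi_k(x))_{k\in\mathbb K}$ is measurable and bounded.

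(b) $G\in\Gamma_0(\mathcal H)$, and $G-\eta\|\cdot\|^2$ is convex for some $\eta>0$.

(c) The numbers $\lambda_n>0$ and $\varepsilon_n\ge0$ tend to $0$, and $\widehat u_n$ is a random vector satisfying (1.1).

The risk is $R(f)=\int|f(x)-y|^2dP$. The set $\mathcal C$ is the closure of $\{f_u\mid u\in\operatorname{dom}G\}$ in $L^2$, and $f_{\mathcal C}$ minimizes $R$ over $\mathcal C$.

**Remark 2.2.** The setting of [3] with $r=2$ is a special case, with the same set $\mathcal C$; see [3, Lemma A.1 and the proof of Proposition 3.2(i)]. Since $\mathcal C$ is convex,

$$(\forall f\in\mathcal C)\quad\int(f-f_{\mathcal C})(f_{\mathcal C}-y)\,dP\ge0\quad\text{and}\quad\|f-f_{\mathcal C}\|_{L^2}^2\le R(f)-R(f_{\mathcal C}).\tag{2.1}$$

**Theorem 2.3.** *Under Assumption 2.1, suppose that*

$$\liminf_{n\to+\infty}\frac{n\lambda_n}{\sqrt{\log\log n}}>0\tag{2.2}$$

*and*

$$\frac{\varepsilon_n\log n}{n\lambda_n}\to0.\tag{2.3}$$

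*Then $(\widehat f_n)$ is strongly consistent, that is, $\|\widehat f_n-f_{\mathcal C}\|_{L^2}\to0$ almost surely.*

**Remark 2.4.**

(i) The consistency theorems of [3, 5] require $\lambda_n\sqrt n\to+\infty$. A version of their approach in Banach spaces is developed in [4].

(ii) For $\Lambda$-Lipschitz losses, stability gives an excess risk of order $\Lambda^2\log(1/\delta)/(n\lambda)$ with probability $1-\delta$. This is proved in [9], which removes a factor $\log n$ from [7]. Here the a priori radius of the estimator is of order $\lambda^{-1/2}$, so $\Lambda^2\asymp1/\lambda$, and these bounds also stop at $\lambda\asymp n^{-1/2}$.

(iii) Uniform bounds for smooth losses [12] go further, but require $n\lambda_n$ to dominate a power of $\log n$. By Theorem 2.5(ii), no argument valid for all $o(1)$-minimizers can reach $n\lambda_n=o(\log n)$.

For the converse, take $\mathbb K=\{1,2,\dots\}$ and fix the nonnegative weighted elastic net

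$$G_0(u)=\sum_k\big(\iota_{\mathbb R_+}(\mu_k)+\omega_k|\mu_k|+\mu_k^2\big),\qquad\omega_k=\begin{cases}k,&k\text{ even},\\0,&k\text{ odd}.\end{cases}$$

This is (1.2) with $C_k=\mathbb R_+$, $D_k=[0,\omega_k]$, and $h_k=|\cdot|^2$.

**Theorem 2.5.** *Let $G=G_0$, and let $\lambda_n>0$ and $\varepsilon_n\ge0$ tend to $0$. In each case below there are a dictionary and a law $P$ satisfying Assumption 2.1, with $\mathsf E[Y_1\mid X_1]=0$ and hence $f_{\mathcal C}=0$, for which the conclusion holds.*

(i) *If $(n\lambda_n)$ is nondecreasing and (2.2) fails, the exact minimizers satisfy $\limsup\|\widehat f_n\|_{L^2}=+\infty$ almost surely.*

(ii) *If (2.3) fails, then for some choice in (1.1), $\|\widehat f_n\|_{L^2}$ does not tend to $0$ in probability.*

The two theorems give a characterization.

**Corollary 2.6.** *Let $\lambda_n>0$ and $\varepsilon_n\ge0$ tend to $0$, with $(n\lambda_n)$ nondecreasing. All estimators (1.1) are strongly consistent in all instances of Assumption 2.1 if and only if (2.2) and (2.3) hold. The same is true if only $G=G_0$ is allowed.*

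Two simpler facts identify the nature of the failure in Theorem 2.5(i). The first follows from the classical leave-one-out argument [10, 13].

**Proposition 2.7.** *Under Assumption 2.1, let $\varepsilon_n\equiv0$.*

(i) *If $n\lambda_n\to+\infty$, then $\mathsf E\|\widehat f_n-f_{\mathcal C}\|_{L^2}^2\to0$.*

(ii) *If $G=\|\cdot\|^2$, $\mathsf E[Y_1\mid X_1]=0$, and $\inf n\lambda_n>0$, then $\|\widehat f_n\|_{L^2}\to0$ almost surely.*

**Remark 2.8.**

(i) Let $n\lambda_n=(\log\log(n+2))^{1/3}$. On the data of Theorem 2.5(i), ridge regression converges almost surely. The composite estimator converges in mean square, yet its risk is almost surely unbounded, although the true coefficient vector $0$ is nonnegative and sparse.

(ii) Correct constraints are known to increase some risks in finite-dimensional Gaussian models [2, 11]. Our construction starts from the bias of positive parts, which underlies [11].

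(iii) Informally, with $t=n\lambda_n$, noise displaces the coefficients by about $\sqrt n/t$. Sign constraints give this displacement a preferred direction. At each of about $\log n$ scales, the thresholds steer it to a new feature supported on one rare input. An input of mass $L/n$ is missed with probability about $e^{-L}$. Some input with $L\asymp\log\log n$ is therefore missed, and the risk is then of order $(\log\log n)/t^2$.

## 3 Statistical analysis

We work under Assumption 2.1. Let $u_G$ minimize $G$. Replace $G$ by $G(u_G+\cdot)-G(u_G)$ and $y$ by $y-f_{u_G}(x)$, and then rescale. This changes $\lambda_n$ and $\varepsilon_n$ by constant factors, so we may assume

$$|y|\le1,\qquad\|\Phi\|\le1,\qquad\eta=1,\qquad G(0)=0,\qquad G\ge\|\cdot\|^2.$$

Set $a_u(x,y)=f_u(x)-y$ and $F(u)=Pa_u^2$. Let $u_{n,\lambda}$ and $u_\lambda$ be the exact minimizers of $P_na_u^2+\lambda G(u)$ and $F(u)+\lambda G(u)$. Comparison with $0$ gives

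$$P_na_{u_{n,\lambda}}^2+\lambda G(u_{n,\lambda})\le1,\qquad F(u_\lambda)+\lambda G(u_\lambda)\le1.\tag{3.1}$$

We use the norms $\|d\|_{n,\lambda}^2=\|d\|^2+\lambda^{-1}P_nf_d^2$. The first lemma collects standard consequences of strong convexity.

**Lemma 3.1.** *Let $0<\lambda\le\lambda'$, $n\ge2$, and $u=u_{n,\lambda}$.*

(i) *For every $v\in\mathcal H$, $\lambda\|v-u\|_{n,\lambda}^2\le P_na_v^2+\lambda G(v)-P_na_u^2-\lambda G(u)$.*

(ii) *For every $s\ge1$, $d=u_{s,\lambda}-u$ satisfies $\|d\|_{s,\lambda}^2\le\lambda^{-1}\langle(P_n-P_s)(a_u\Phi)\mid d\rangle$.*

(iii) *$\|u_{n-1,\lambda}-u\|\le(|a_u(Z_n)|+1)/((n-1)\lambda)$.*

(iv) *$\|u_{n,\lambda'}-u\|_{n,\lambda}\le(\lambda'-\lambda)\lambda^{-3/2}$ and $G(u_{n,\lambda'})\le G(u)$.*

(v) *$G(u_{\lambda'})\le G(u_\lambda)$ and $\|f_{u_{\lambda'}}-f_{u_\lambda}\|_{L^2}^2\le F(u_{\lambda'})-F(u_\lambda)$.*

(vi) *$\sum_{j\ge0}2^{-j}G(u_{2^{-j}})<+\infty$, and $f_{u_\lambda}\to f_{\mathcal C}$ in $L^2$ as $\lambda\downarrow0$.*

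*Proof.* For a finite measure $Q$, the minimizer $z$ of $Qa_z^2+G(z)$ satisfies $-2Q(a_z\Phi)\in\partial G(z)$. Expanding the square gives (i). If $z+d$ is the minimizer for $Q'$, strong monotonicity of $\partial G$ gives

$$\|d\|^2+Q'f_d^2\le(Q-Q')(a_zf_d).$$

The choice $(Q,Q')=(P_n/\lambda,P_s/\lambda)$ yields (ii). Item (iii) follows from (ii), (3.1), and $(n-1)(P_n-P_{n-1})=\delta_{Z_n}-P_n$. The choice $(P_n/\lambda',P_n/\lambda)$, with Cauchy–Schwarz and (3.1), yields the first part of (iv).

Monotonicity of $G$ along either path follows by adding the two minimality inequalities. For $d=u_{\lambda'}-u_\lambda$ we then have $2P(a_{u_\lambda}f_d)\ge\lambda(G(u_\lambda)-G(u_{\lambda'}))\ge0$, which proves (v).

Finally, $V(\lambda)=\min(F+\lambda G)\in[0,1]$ satisfies $\lambda G(u_\lambda)/2\le V(\lambda)-V(\lambda/2)$, so the series in (vi) converges. The limit follows from (2.1) and $F(u_\lambda)\le F(v)+\lambda G(v)$ for $v\in\operatorname{dom}G$. ∎

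For $j\ge1$ we write $N=2^j$ and let $I_j$ be the set of integers in $[2N,4N[$. Put $\Sigma=P(\Phi\otimes\Phi)$, $\Sigma_s=P_s(\Phi\otimes\Phi)$, $\alpha_j=40j/N$, and

$$\Omega_j=\{\Sigma\preceq2\Sigma_s+\alpha_j\operatorname{Id}\ \text{ for all }N\le s\le4N\}.$$

By Lemma A.1, $\mathsf P(\Omega_j^c)=O(N^2e^{-4j})=O(N^{-3})$. Thus, almost surely, $\Omega_j$ occurs for all large $j$.

Let $B_\alpha=\alpha^{1/2}(\Sigma+\alpha\operatorname{Id})^{-1/2}$. On $\Omega_j$, for $N\le s\le4N$ and $\alpha\ge\max\{\lambda,\alpha_j\}$,

$$(\forall d\in\mathcal H)\quad\|B_\alpha^{-1}d\|^2=\|d\|^2+\alpha^{-1}Pf_d^2\le2\|d\|_{s,\lambda}^2.\tag{3.2}$$

Moreover $\|B_\alpha\|\le1$ and, since $\Sigma$ has finite trace,

$$\|B_\alpha\Sigma B_\alpha\|\le\alpha,\qquad P\|B_\alpha\Phi\|^2=\operatorname{tr}(B_\alpha\Sigma B_\alpha)\to0\quad\text{as }\alpha\downarrow0.\tag{3.3}$$

Let $\mathfrak S_n$ be the σ-algebra of events invariant under permutations of the first $n$ observations. These σ-algebras decrease, and conditioning on $\mathfrak S_n$ averages over those permutations. Fix $v\in\mathcal H$ and $\delta>0$, and set

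$$b=1+\|v\|,\qquad w_{n,\lambda}=f_{u_{n,\lambda}}-f_v.$$

**Lemma 3.2.** *There are $\alpha>0$ and events $\Gamma_n\in\mathfrak S_n$, almost surely occurring for all large $n$, with the following properties. Let $n\in I_j$, $N\le s\le n$, $t=n\lambda$, and $d=u_{s,\lambda}-u_{n,\lambda}$.*

(i) *$\mathsf E[\|d\|_{s,\lambda}^2\mid\mathfrak S_n]\le8(n-s)/t^2$.*

(ii) *If $\lambda\le\alpha$, then on $\Gamma_n\cap\{P_nw_{n,\lambda}^2\le\delta\}$,*
$$\mathsf P\big[\|d\|^2\le512\,\delta(n-s)/t^2\mid\mathfrak S_n\big]\ge3/4.$$

*Proof.* Let $\psi$ be an $\mathcal H$-valued function that may depend symmetrically on $Z_1,\dots,Z_n$. The variance formula for sampling without replacement gives

$$\mathsf E\big[\|(P_n-P_s)\psi\|^2\mid\mathfrak S_n\big]\le\frac{n-s}{s(n-1)}P_n\|\psi\|^2\le\frac{8(n-s)}{n^2}P_n\|\psi\|^2.\tag{3.4}$$

Take $\psi=a_{u_{n,\lambda}}\Phi$. Then (i) follows from Lemma 3.1(ii) and (3.1).

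By (3.3), choose $\alpha$ with $b^2P\|B_\alpha\Phi\|^2<\delta$. Set $\Gamma_n=\varnothing$ if $\alpha_j>\alpha$, and otherwise

$$\Gamma_n=\{b^2P_n\|B_\alpha\Phi\|^2\le\delta\}\cap\{\mathsf P[\Omega_j^c\mid\mathfrak S_n]\le1/8\}.$$

These events eventually occur, by the law of large numbers and because $\sum_j\sum_{n\in I_j}\mathsf P(\Omega_j^c)<+\infty$. Since $|a_{u_{n,\lambda}}|\le|w_{n,\lambda}|+b$, we have $P_n\|B_\alpha\psi\|^2\le4\delta$ on the event in (ii).

On $\Omega_j$, Lemma 3.1(ii) and (3.2) give $\|d\|^2\le2\lambda^{-2}\|(P_n-P_s)B_\alpha\psi\|^2$. Hence (3.4) yields $\mathsf E[\|d\|^21_{\Omega_j}\mid\mathfrak S_n]\le64\delta(n-s)/t^2$, and Markov's inequality proves (ii). ∎

The next estimate is the source of the exponent $1/2$ in (2.2). It tests each earlier estimator on the following observation and then averages over orderings. Forward and reverse conditioning are combined in [1] to bound an *average* of successive risks. To control the *last* estimator, we test the one computed $m$ steps earlier against a level proportional to $\sqrt m$.

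**Proposition 3.3.** *There is $t_0=t_0(v,\delta)$ such that, if $n\ge4$, $\lambda\le\alpha$, $t=n\lambda\ge t_0$, and $K\ge1$, the event*

$$\Gamma_n\cap\{P_nw_{n,\lambda}^2\le\delta\}\cap\Big\{\big\|\min\{|w_{n,\lambda}|,\,32\sqrt{\delta n}/t\}\big\|_{L^2}>80\sqrt{K\delta}\Big\}$$

*has probability at most $e^{-Kt^2}$.*

*Proof.* Write $w_s=w_{s,\lambda}$, $\nu^2=512\delta/t^2$, and $H_m=\nu\sqrt m$. For $1\le m\le n/2$, define

$$A_m=\{x\mid|w_{n-m}(x)|>H_m\},\qquad U=\sum_mP1_{A_m},\qquad W=\sum_m1_{A_m}(X_{n-m+1}).$$

The set $A_m$ depends only on the first $n-m$ observations, and $e^{-x}\le1-x/2$ on $[0,1]$. Successive conditioning therefore gives $\mathsf Ee^{U/2-W}\le1$. By the conditional Jensen inequality and Markov's inequality,

$$\tfrac12\mathsf E[U\mid\mathfrak S_n]\le\mathsf E[W\mid\mathfrak S_n]+Kt^2\tag{3.5}$$

with probability at least $1-e^{-Kt^2}$. We estimate both sides on $\Gamma_n\cap\{P_nw_n^2\le\delta\}$.

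By Lemma 3.2(ii), $A_m\supset\{|w_n|>2H_m\}$ with conditional probability at least $3/4$. At least $\min\{z,n/2\}-1$ integers $m\in[1,n/2]$ satisfy $m<z$. Consequently,

$$\nu^2\,\mathsf E[U\mid\mathfrak S_n]\ge\tfrac3{16}P\min\{w_n^2,2\nu^2n\}-\nu^2.\tag{3.6}$$

Now put $s=n-m+1$. For $t\ge2$, Lemma 3.1(iii) gives

$$|w_{s-1}(X_s)|\le|w_s(X_s)|+\tfrac2t\big(|w_s(X_s)|+b+1\big)\le2|w_s(X_s)|+4b/t.$$

At most $64b^2/(\nu t)^2$ indices $m$ have $H_m<8b/t$. For every other $m$, $X_s\in A_m$ implies $|w_s(X_s)|>H_m/4$. Given $\mathfrak S_s$, the latter event has probability

$$P_s[|w_s|>H_m/4]\le P_s[|w_n|>H_m/8]+64H_m^{-2}P_s(w_s-w_n)^2.$$

By Lemma 3.2(i), the expectation of the right side given $\mathfrak S_n$ is at most $P_n[w_n^2>\nu^2m/64]+512\lambda/(\nu t)^2$. Summing over $m$,

$$\nu^2\,\mathsf E[W\mid\mathfrak S_n]\le64\delta+256/t+64b^2/t^2.\tag{3.7}$$

For $t_0$ large, this is at most $65\delta$, and $\nu^2\le\delta$. Then (3.5)–(3.7) give $\frac3{32}P\min\{w_n^2,2\nu^2n\}\le578K\delta$, which proves the claim. ∎

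Values above the truncation level require a bound on the coefficients. Under (2.2), fix $c_0>0$ such that, for all large $j$,

$$(\forall n\in I_j)\quad N\lambda_n\ge\tau_j,\qquad\text{where }\tau_j=c_0\sqrt{\log j}.$$

**Lemma 3.4.** *Set $\rho_j=(1+G(u_{N,\tau_j/N}))/N$. Almost surely, $\sum_{j\ge2}e^{-\theta/\rho_j}<+\infty$ for every $\theta>0$.*

*Proof.* Let $j$ be large. Put $\lambda=\tau_j/N$, $u=u_{\lambda/2}$, $d=u_{N,\lambda}-u$, and $\Delta=G(u_{N,\lambda})-G(u)$. Optimality of $u_{N,\lambda}$ and of $u$ gives, respectively,

$$P_Nf_d^2+2P_N(a_uf_d)+\lambda\Delta\le0,\qquad2P(a_uf_d)+\tfrac\lambda2\Delta\ge\tfrac\lambda2\|d\|^2.$$

Set $\zeta=(P-P_N)(a_u\Phi)$ and $B=B_{\alpha_j}$. Subtracting and using (3.2), we obtain on $\Omega_j$

$$\Delta\le4\lambda^{-1}\langle\zeta\mid d\rangle-\|d\|_{N,\lambda}^2\le8\lambda^{-2}\|B\zeta\|^2.$$

Let $\beta=j^3/N$ and $\zeta'=(P-P_N)(a_{u_\beta}\Phi)$. By Lemma 3.1(v), on $\Omega_j$,

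$$\rho_j\le\frac{16S_j}{\tau_j^2}+S_j',\quad\text{where}\quad S_j=N\|B\zeta'\|^2,\quad S_j'=\frac{1+G(u_{1/N})}N+\frac{16N\|\zeta-\zeta'\|^2}{\tau_j^2}.\tag{3.8}$$

We have $S_j=\|\sum_{i\le N}\xi_i\|^2/N$, where the $\xi_i$ are independent centered copies of $a_{u_\beta}B\Phi$. Thus $\mathsf ES_j=\mathsf E\|\xi_1\|^2\le P(a_{u_\beta}^2\|B\Phi\|^2)\le1$. This mean tends to $0$, because $a_{u_\beta}$ converges in $L^2$ while $\|B\Phi\|\le1$ tends to $0$ in measure.

Since $|a_{u_\beta}|\le2\beta^{-1/2}$, we have $\|\xi_1\|^2\le16/\beta$. By (3.3), the covariance of $\xi_1$ has norm at most $4\alpha_j/\beta$. Hence

$$\operatorname{Var}S_j\le\frac{\mathsf E\|\xi_1\|^4}N+2\,\mathsf E\langle\xi_1\mid\xi_2\rangle^2\le\frac{16}{N\beta}+\frac{8\alpha_j}\beta=O(j^{-2}),$$

and $S_j\to0$ almost surely.

Next, the numbers $\Delta_i=F(u_{2^{1-i}})-F(u_{2^{-i}})$ are nonnegative and summable. By Lemma 3.1(v),

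$$N\,\mathsf E\|\zeta-\zeta'\|^2\le\|f_u-f_{u_\beta}\|_{L^2}^2\le\sum_{j-3\log_2j\le i\le j}\Delta_i.$$

Each $\Delta_i$ occurs here for $O(\log i)$ indices $j\ge i$, and in (3.8) it is divided by $\tau_j^2\ge c_0^2\log i$. With Lemma 3.1(vi), this shows that $\sum_j\mathsf ES_j'<+\infty$.

Finally, (3.8) and $e^{-x}\le1/x$ give, almost surely, $e^{-\theta/\rho_j}\le j^{-2}+2S_j'/\theta$ for all large $j$. ∎

We can now pass from empirical to true distances.

**Proposition 3.5.** *Assume (2.2). Set $K=\max\{1,5/c_0^2\}$ and $C=600\sqrt K$. For every $v\in\mathcal H$ and $\delta>0$, almost surely, for all large $n$,*

$$P_nw_{n,\lambda_n}^2\le\delta\quad\Rightarrow\quad\|w_{n,\lambda_n}\|_{L^2}\le C\sqrt\delta.$$

*Proof.* **Step 1: a fine grid.** Consider pairs $(s,\lambda')$ in which $s\in I_j$, $s-2N$ is a multiple of $\lfloor N/j^2\rfloor$, and $\lambda'=k/(jN)$ for an integer $k\ge j\tau_j$. There are $O(j^2)$ values of $s$. For large $j$, $(s\lambda')^2\ge\tau_j^2+k/j$. The sum of $e^{-K(s\lambda')^2}$ over this grid is therefore $O(j^3e^{-K\tau_j^2})=O(j^{-2})$.

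Apply Proposition 3.3 with $5\delta$ in place of $\delta$. Almost surely, for large $j$ and all grid pairs with $\lambda'$ below a fixed positive constant,

$$P_sw_{s,\lambda'}^2\le5\delta\quad\Rightarrow\quad\big\|\min\{|w_{s,\lambda'}|,\,32\sqrt{5\delta/s}/\lambda'\}\big\|_{L^2}\le80\sqrt{5K\delta}.\tag{3.9}$$

**Step 2: a coarse grid.** For integers $k\in[\tau_j,N]$, set

$$H_k'=24\sqrt{\delta N}/k,\qquad\psi_k=(|w_{N,k/N}|-H_k')_+^2.$$

The function $\psi_k$ depends only on $Z_1,\dots,Z_N$. By (3.1) and Lemma 3.1(iv), $0\le\psi_k\le b^2N\min\{1/k,\rho_j\}$. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives, with $\theta=\delta/(4b^2)$,

$$\mathsf P\Big[P\psi_k>\frac2N\sum_{i=N+1}^{2N}\psi_k(X_i)+\delta\ \Big|\ Z_1,\dots,Z_N\Big]\le e^{-2\theta\max\{k,1/\rho_j\}}\le e^{-\theta k}e^{-\theta/\rho_j}.$$

Sum over $k$, and apply Lemma 3.4 and the conditional Borel–Cantelli lemma. Almost surely, for large $j$, all such $k$, and all $n\in I_j$,

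$$P\psi_k\le8P_n\psi_k+\delta.\tag{3.10}$$

**Step 3: all sample sizes.** Let $n\in I_j$ be large. Write $\lambda=\lambda_n$, $w=w_{n,\lambda}$, and $\chi=1/(\lambda\sqrt N)$. Let $s\le n$ be the largest sample size in the fine grid, and set $\lambda'=\lceil jN\lambda\rceil/(jN)$ and $k=\lceil N\lambda\rceil$. Define

$$E_n=\Gamma_n\cap\{P_nw^2\le\delta\}\cap\{\|w\|_{L^2}>C\sqrt\delta\}\in\mathfrak S_n,$$

$$E_n'=\{\|u_{s,\lambda}-u_{n,\lambda}\|_{s,\lambda}^2\le8\chi^2/j^2\}\cap\{\|u_{N,\lambda}-u_{n,\lambda}\|^2\le128\,\delta\chi^2\}.$$

Since $n-s\le N/j^2$ and $(n-N)/n^2\le1/(4N)$, Lemma 3.2 gives $\mathsf P[E_n'\mid\mathfrak S_n]\ge1/2$ on $E_n$. By Lemma A.2, it suffices to show that, for large $n$, $E_n\cap E_n'$ is incompatible with $\Omega_j$, (3.9), and (3.10). Suppose that all of these hold.

Since $N\lambda\to+\infty$, Lemma 3.1(iv) gives $\|u_{N,k/N}-u_{n,\lambda}\|\le12\sqrt\delta\chi\le H_k'$. Hence $(|w|-2H_k')_+^2\le\psi_k\le w^2$. As $2H_k'\le48\sqrt\delta\chi$, (3.10) yields

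$$\|(|w|-48\sqrt\delta\chi)_+\|_{L^2}\le3\sqrt\delta.\tag{3.11}$$

Lemma 3.1(iv) also shows that $d=u_{s,\lambda'}-u_{n,\lambda}$ satisfies $\|d\|_{s,\lambda}\le4\chi/j$. Thus $P_sf_d^2=O(j^{-2})$ and, by (3.2), $Pf_d^2=O(1/j)$. In particular, $P_sw_{s,\lambda'}^2\le4P_nw^2+2P_sf_d^2\le5\delta$. The truncation level in (3.9) is at least $16\sqrt\delta\chi$, so

$$\big\|\min\{|w|,48\sqrt\delta\chi\}\big\|_{L^2}\le3\big(80\sqrt{5K\delta}+\|f_d\|_{L^2}\big).$$

Adding (3.11) gives $\|w\|_{L^2}\le C\sqrt\delta$ for large $n$, which contradicts $E_n$. ∎

**Proof of Theorem 2.3.** Write $u_n=u_{n,\lambda_n}$, $a_n=a_{u_n}$, and $a^*=f_{\mathcal C}-y$. By (3.1), $P_nf_{u_n}^2\le4$. Proposition 3.5 with $v=0$ shows that $\sup_n\|a_n\|_{L^2}<+\infty$ almost surely.

For an integer $M\ge1$, let $[a]_M$ denote the projection of $a$ onto $[-M,M]$. Symmetrization and contraction [10, Chapter 26] give

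$$\mathsf E\sup_{\|u\|^2\le1/\lambda_n}(P-P_n)[a_u]_M^2\le\frac{4M}{\sqrt{n\lambda_n}}\to0.$$

Changing one observation changes this supremum by at most $M^2/n$. McDiarmid's inequality then yields $\limsup(P-P_n)[a_n]_M^2\le0$ almost surely.

By (2.1), $P(a_na^*)\ge P(a^*)^2=R(f_{\mathcal C})$. Therefore

$$P[a_n]_M^2\ge2P([a_n]_Ma^*)-R(f_{\mathcal C})\ge R(f_{\mathcal C})-2\|a_n\|_{L^2}\|a^*1_{\{|a_n|>M\}}\|_{L^2}.$$

The last term tends to $0$ as $M\to+\infty$, uniformly in $n$, since $(a_n)$ is bounded in $L^2$. Hence $\liminf P_na_n^2\ge R(f_{\mathcal C})$ almost surely.

Given $\delta>0$, choose $v\in\operatorname{dom}G$ with $F(v)<R(f_{\mathcal C})+\delta$. Lemma 3.1(i) and the law of large numbers give $\limsup P_n(f_{u_n}-f_v)^2<\delta$. A second application of Proposition 3.5, together with (2.1), gives

$$\limsup\|f_{u_n}-f_{\mathcal C}\|_{L^2}\le(C+1)\sqrt\delta\quad\text{almost surely}.$$

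Since $C$ depends on neither $v$ nor $\delta$, $f_{u_n}\to f_{\mathcal C}$ almost surely. Finally, for $n\in I_j$, Lemma 3.1(i) and (3.2) give on $\Omega_j$

$$\|\widehat f_n-f_{u_n}\|_{L^2}^2\le2\varepsilon_n\max\{1,\alpha_j/\lambda_n\},$$

which tends to $0$ by (2.3). ∎

**Proof of Proposition 2.7.** Write $\lambda=\lambda_n$ and $t=n\lambda$.

(i): Let $v\in\operatorname{dom}G$. By exchangeability and minimality, $\mathsf Ea_{u_{n+1,\lambda}}(Z_{n+1})^2\le F(v)+\lambda G(v)$. Lemma 3.1(iii) then gives

$$\sqrt{\mathsf EF(u_{n,\lambda})}\le(1+1/t)\sqrt{F(v)+\lambda G(v)}+1/t.$$

Let $n\to+\infty$, optimize over $v$, and use (2.1).

(ii): We have $\|\widehat f_n\|_{L^2}=\|T\mathbf Y\|$, where $\mathbf Y=(Y_1,\dots,Y_n)$ and

$$T\mathbf y=\frac1n\Sigma^{1/2}(\Sigma_n+\lambda\operatorname{Id})^{-1}\sum_iy_i\Phi(X_i).$$

Let $n\in I_j$ and $\alpha=\max\{\lambda,\alpha_j\}$. On $\Omega_j$, (3.2) gives

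$$TT^*\preceq n^{-1}\Sigma^{1/2}(\Sigma_n+\lambda\operatorname{Id})^{-1}\Sigma^{1/2}\preceq2t^{-1}B_\alpha\Sigma B_\alpha.$$

By (3.3), $\operatorname{tr}TT^*\to0$ and $\|TT^*\|=O(n^{-1}\log n)$ almost surely. Given the inputs, $\mathbf Y$ has independent centered entries in $[-1,1]$. For such a vector, [6] gives $\|T\mathbf Y\|^2\le2\operatorname{tr}TT^*+3x\|TT^*\|$ with probability at least $1-e^{-x}$. Take $x=2\log n$ and apply the Borel–Cantelli lemma. ∎

## 4 Counterexamples

**Proof of Theorem 2.5.** (i): Put $t_n=n\lambda_n$, $\beta=\min\{1,t_1/8\}$, and $n_j=100^j$. Since $(t_n)$ is nondecreasing and (2.2) fails,

$$\liminf_{m\to+\infty}t_{n_{2m}}^2/\log m=0.\tag{4.1}$$

**Step 1: construction.** For $q=1,2,\dots$ we build blocks with disjoint inputs and disjoint coordinates. Block $q$ depends on two integers $m$ and $D$. Set

$$\pi=4^{-q},\quad J=\{m+1,\dots,2m\},\quad L=\tfrac14\log m,\quad T=t_{n_{2m}},\quad\gamma=\frac{\sqrt{\beta\pi}}{200\,T}.$$

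By (4.1), there are arbitrarily large $m$ for which

$$L\gamma^2\ge q,\qquad T\le L,\qquad mL/n_m\le\pi,\qquad\pi n_m\ge2(m+1)T,\tag{4.2}$$

and for which $\gamma10^m$ exceeds $1$ and every coordinate index used earlier.

For $j\in J$, let $k_j=2\lceil\gamma10^j\rceil$. These are new, distinct even indices, and

$$\gamma10^j\le\omega_{k_j}/2\le2\gamma10^j.\tag{4.3}$$

Let $O$ be a set of $D$ new odd indices, and let $c=D^{-1/2}\sum_{k\in O}e_k$. The block has three kinds of inputs.

- *Noisy inputs* $x\in\{-1,1\}^O$ are equally likely and have total mass $\pi$. Here $\Phi(x)=\sqrt{\beta/D}\sum_{k\in O}x_ke_k$, and the output is an independent fair sign.
- One *link input* has mass $\pi$, feature vector $(m+1)^{-1/2}(c-\sum_{j\in J}e_{k_j})$, and output $0$.
- For $j\in J$, *rare input $j$* has mass $L/n_j$, feature vector $e_{k_j}$, and output $0$.

The blocks have total mass at most $3\sum_q4^{-q}=1$. Put any remaining mass on an input with $\Phi=0$ and output $0$. Then $\|\Phi\|\le1$ and $\mathsf E[Y_1\mid X_1]=0$.

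**Step 2: the sample.** Among the first $n$ observations, let $I$ index the noisy inputs of the block. Let $M_0$ count its link inputs, and let $M_i$ count its rare inputs of type $i$. We require the following at every $n=n_j$ with $j\in J$:

(a) $|I|\ge\pi n/2$ and $M_0\ge\pi n/2$.

(b) $M_i\ge100^{j-i}L/2$ for every $i\in J$ with $i<j$.

(c) For every $\varrho\in\mathbb R^I$, the vector $z=\sum_{l\in I}\varrho_l\Phi(X_l)$ satisfies $\|z\|^2\le2\beta\|\varrho\|^2$ and $\langle c\mid z_+\rangle\ge\sqrt\beta\|\varrho\|/4$. Here $z_+$ is the coordinatewise positive part.

We also require:

(d) For some $j\in J$, $M_j=0$ at $n=n_j$.

By Chernoff's bound, (a) fails with probability at most $2me^{-\pi n_m/8}$, and (b) fails with probability at most $m^2e^{-100L/8}\le1/m$. By Lemma A.3, (d) fails with probability at most $m^{-1/2}$. Choose $m$ so large that these bounds sum to at most $2^{-q}$. They do not involve $D$.

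For (c), condition on $I$, which has at most $n_{2m}$ elements. The $D$ columns $((X_l)_k)_{l\in I}$ are independent and uniform on the finite set $\{-1,1\}^I$. As $D\to+\infty$, their empirical law tends to the uniform law. Hence, uniformly over $\|\varrho\|=1$ and in probability,

$$\|z\|^2\to\beta,\qquad\langle c\mid z_+\rangle\to\tfrac12\sqrt\beta\,\mathsf E|S|,$$

where $S$ is the Rademacher sum with coefficients $\varrho$. Since $\mathsf ES^2=1$ and $\mathsf ES^4\le3$, Hölder's inequality gives $\mathsf E|S|\ge1/\sqrt3>1/2$. We can therefore choose $D$ so that (c) fails with probability at most $2^{-q}$.

Almost surely, (a)–(d) now hold in all but finitely many blocks.

**Step 3: the minimizer.** Fix such a block, take $j$ as in (d), and put $n=n_j$ and $t=t_n\in[t_1,T]$. The objective separates over blocks. Let $w$ be the part of the exact minimizer supported on $O$, and let $v_i$ be its coordinate $k_i$. Then $(w,v)$ minimizes, over nonnegative vectors,

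$$\sum_{l\in I}\big(Y_l-\langle w\mid\Phi(X_l)\rangle\big)^2+\frac{M_0}{m+1}\Big(\langle c\mid w\rangle-\sum_{i\in J}v_i\Big)^2+t\|w\|^2+\sum_{i\in J}\big((M_i+t)v_i^2+t\omega_{k_i}v_i\big).$$

Set $\varrho_l=Y_l-\langle w\mid\Phi(X_l)\rangle$, $z=\sum_{l\in I}\varrho_l\Phi(X_l)$, and

$$\theta=\frac{M_0}{m+1}\Big(\langle c\mid w\rangle-\sum_{i\in J}v_i\Big).\tag{4.4}$$

The optimality conditions read

$$tw=(z-\theta c)_+,\qquad v_i=\frac{(\theta-t\omega_{k_i}/2)_+}{M_i+t}.\tag{4.5}$$

Comparison with $0$ gives $t\|w\|^2\le|I|$. By the first part of (c) and duality, $\sum_{l\in I}\langle w\mid\Phi(X_l)\rangle^2\le2\beta|I|/t\le|I|/4$. Hence $\|\varrho\|\ge\sqrt{|I|}/2$. Put $H=\gamma10^j$. From (a) and (c),

$$\langle c\mid z_+\rangle\ge\tfrac18\sqrt{\beta\pi n/2}\ge16\,tH.$$

Suppose that $\theta\le3tH$. The first identity in (4.5) then gives $\langle c\mid w\rangle\ge13H$. On the other hand, (4.2), (4.3), (4.5), (a), and (b) give

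$$v_i=0\ \ (i>j),\qquad v_j\le3H,\qquad\sum_{i<j}v_i\le\frac{6tH}{99L}\le H,\qquad\frac{(m+1)\theta}{M_0}\le3H.$$

By (4.4), $\langle c\mid w\rangle\le7H$, a contradiction.

Thus $\theta>3tH$. Since $M_j=0$, (4.3) and (4.5) give $v_j\ge H$. The value of $\widehat f_n$ at rare input $j$ is $v_j$, so

$$\|\widehat f_n\|_{L^2}^2\ge\frac L{n_j}H^2=L\gamma^2\ge q.$$

Almost surely this happens for every large $q$, which proves (i).

(ii): Choose $\delta>0$ and integers $s_q\ge16^q$ such that $\varepsilon_n\log n/(n\lambda_n)\ge\delta$ for $n=s_q$. For each such $n$, create $\lceil\sqrt n\rceil$ inputs of mass $\log n/(8n)$. Give each its own feature vector $e_k$, with $k$ odd. The total mass is less than $1$; put the rest on an input with $\Phi=0$. All outputs are $0$, so the minimum in (1.1) is $0$.

For $n=s_q$, Lemma A.3 shows that, with probability at least $1-n^{-1/4}$, some input of group $q$ is absent from the sample. Let $e_k$ be the feature vector of the first absent input, and take $\widehat u_n=\sqrt{\varepsilon_n/\lambda_n}\,e_k$. Take $\widehat u_n=0$ in all other cases. Then (1.1) holds, and

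$$\mathsf P\big[\|\widehat f_{s_q}\|_{L^2}^2\ge\delta/8\big]\to1.\qquad∎$$

## Appendix A. Auxiliary results

**Lemma A.1.** *Suppose that $\|\Phi\|\le1$, $\alpha\in\,]0,1]$, and $s\alpha\ge5$. Then $\Sigma\preceq2\Sigma_s+\alpha\operatorname{Id}$ with probability at least $1-28\alpha^{-1}e^{-3s\alpha/28}$.*

*Proof.* We use [8, Theorem 3.1 and Section 3.2]. Let $W_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|W_i\|\le U$, and let $V=\sum_i\mathsf EW_i^2$. If $x>0$ and $x^2\ge\|V\|+Ux/3$, then

$$\mathsf P\Big[\Big\|\sum_iW_i\Big\|>x\Big]\le14\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+Ux/3}\Big).$$

Put $\psi_i=(\Sigma+\alpha\operatorname{Id})^{-1/2}\Phi(X_i)$. Let $W_i$ be the direct sum of $\psi_i\otimes\psi_i-\mathsf E(\psi_i\otimes\psi_i)$ and an independent symmetric scalar $\pm\alpha^{-1/2}$. Then we may take $U=1/\alpha$, and we have $\|V\|=s/\alpha$ and $\operatorname{tr}V\le2s/\alpha^2$. The choice $x=s/2$ gives $\Sigma-\Sigma_s\preceq(\Sigma+\alpha\operatorname{Id})/2$ with the stated probability. ∎

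The next lemma is a Lévy–Ottaviani argument in reverse time.

**Lemma A.2.** *Let $(\mathfrak S_n)$ be decreasing σ-algebras and let $E_n\in\mathfrak S_n$. Suppose that, for large $n$, $\mathsf P[E_n'\mid\mathfrak S_n]\ge1/2$ on $E_n$. If almost surely only finitely many $E_n\cap E_n'$ occur, then almost surely only finitely many $E_n$ occur.*

*Proof.* For large $p\le n\le q$, the events $\widetilde E_n=E_n\smallsetminus\bigcup_{n<l\le q}E_l$ are disjoint, and $\widetilde E_n\in\mathfrak S_n$. Hence

$$\mathsf P\Big(\bigcup_{n=p}^qE_n\Big)\le2\sum_{n=p}^q\mathsf P(\widetilde E_n\cap E_n')\le2\,\mathsf P\Big(\bigcup_{n\ge p}(E_n\cap E_n')\Big).$$

Let $q\to+\infty$ and then $p\to+\infty$. ∎

**Lemma A.3.** *Let $x_1,\dots,x_m$ be distinct inputs with masses $p_i\le1/2$, and let $s_i$ be positive integers with $s_ip_i\le L$. With probability at least $1-e^{2L}/m$, some $x_i$ is absent from $X_1,\dots,X_{s_i}$.*

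*Proof.* Each absence has probability $(1-p_i)^{s_i}\ge e^{-2L}$. If $i\ne l$ and $s_i\le s_l$, both absences occur with probability $(1-p_i-p_l)^{s_i}(1-p_l)^{s_l-s_i}$, which is at most the product of their probabilities. The number of absences therefore has variance at most its mean. That mean is at least $me^{-2L}$, and Chebyshev's inequality gives the claim. ∎
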